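\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,mathrsfs}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{exam}{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\II}{\mathscr{I}}
\newcommand{\JJ}{\mathscr{J}}
\newcommand{\var}{\operatorname{var}}

\begin{document}
\title{\LARGE \bf Sharp Conditions for Consensus of Random Asynchronous\\ Iterations with Correlated Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an asynchronous distributed coordination algorithm (DCA), a random set of agents applies the corresponding rows of a stochastic matrix at each step, while the other agents keep their states. When the diagonal of the matrix vanishes, the known graph conditions for consensus restrict which agents may update together. This paper shows that an SIA (stochastic, indecomposable, aperiodic) matrix needs no such restriction: consensus is reached almost surely, at an exponential rate, whenever the conditional update probability of each agent is bounded below. The clocks may depend on each other and on the past in any way. For every period $d\geq 2$ we give a sufficient condition with the sharp threshold $2/d$, which contains the theorem of Chen, Xia, Cao and L\"u. When the possible update sets do not depend on the past, we also obtain a necessary and sufficient condition. For independent and identically distributed update sets covering a rooted graph, the only obstruction is a rotation of the cyclic classes that preserves every update set.
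\end{abstract}

\section{Introduction}

A distributed coordination algorithm (DCA) lets the agents of a network approach a common value by repeatedly averaging the states of their neighbors. If all agents update together, the outcome is decided by the coupling matrix: consensus is reached from every initial state exactly when this matrix is SIA \cite{Seneta}.

Without a common clock, the outcome also depends on the order of the updates. A deterministic schedule can destroy consensus for an SIA matrix and create it for a periodic one. Xia and Cao \cite{XiaCao} showed that scrambling matrices tolerate every schedule with bounded gaps between updates, and Chen {\em et al.} \cite{Chen18} identified further classes of matrices that do or do not tolerate asynchrony. The difficulty comes from zero diagonal entries, since an updating agent then forgets its own state. The usual criteria for random networks assume positive diagonals \cite{TSJ} or strong aperiodicity \cite{TouriNedic}. Nowak \cite{Nowak} replaces self-loops by an aperiodic subgraph that is present at every step, but asynchronous iteration matrices need not share one.

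The closest earlier result is due to Chen, Xia, Cao and L\"u \cite[Theorem 1]{Chen19}. They proved consensus on a rooted graph under a random schedule that need not be Markovian. Their theorem requires that the possible update sets be independent of the past and have probabilities bounded below. It also imposes a quasi-singleton property: within a strongly connected set of roots, each agent must be able to update without any other given agent, at every step. Qin, Cao and Anderson \cite{Qin} derived almost sure and exponential convergence from the recurrence of scrambling products, and applied this to periodic networks whose agents run their own random clocks. For an arbitrary finite set of matrices sampled in an independent and identically distributed (i.i.d.) way, Chevalier, Hendrickx and Jungers \cite{CHJ} showed that consensus is equivalent to the existence of a product with a positive column, and gave an algorithm to decide it. These general criteria do not say which graphs and which correlations between clocks produce such a product.

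This paper addresses that question. Its contributions are the following.
\begin{itemize}
\item[a)] We allow the set of possible updates to depend on the past, and replace the quasi-singleton property by a condition on one root and one cycle, with the sharp threshold $2/d$. This condition is empty for SIA matrices. The result contains \cite[Theorem 1]{Chen19} and gives an explicit exponential rate.
\item[b)] When the possible updates do not depend on the past, and no step is certain to update one given root and skip another, we characterize uniform exponential consensus. For i.i.d.\ update sets this yields a complete description of the schedules that fail.
\end{itemize}

Section \ref{se:2} fixes the notation and the model. Section \ref{se:3} states and discusses the results, and Section \ref{se:4} outlines their proofs. Section \ref{se:5} works out two examples and Section \ref{se:6} concludes. The appendix contains the counterexamples and the complete proofs.

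\section{Preliminaries and Problem Formulation}\label{se:2}

\subsection{Preliminaries}

Let $V=\{1,\dots,N\}$ with $N\geq2$, and let $A=(a_{ij})$ be a row stochastic matrix with smallest positive entry $\delta$. The graph $\mathcal{G}(A)$ has an edge $u\to v$ when $a_{vu}>0$, and $\NN(v)=\{u:a_{vu}>0\}$ is the set of neighbors of $v$. A root is a node from which all nodes can be reached. The graph is rooted if its set $R$ of roots is nonempty. In that case $R$ is strongly connected and $\NN(v)\subseteq R$ for $v\in R$.

A {\em root block} is a set $\chi\subseteq R$ that induces a strongly connected subgraph with at least one edge, possibly a self-loop. Cycles are directed and have no repeated nodes. The period $d_\chi$ is the greatest common divisor of the lengths of the cycles in $\chi$. The set $R$ is a root block, and we write $d=d_R$. The matrix $A$ is SIA if and only if $\mathcal{G}(A)$ is rooted and $d=1$.

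A {\em chain} of length $s$ is a sequence of roots $(p_0,\dots,p_s)$ with $p_{i+1}\in\NN(p_i)$; repetitions are allowed. We use the cyclic decomposition of an irreducible matrix \cite[Ch.~1]{Seneta} in the following form. There is a map $\theta:R\to\ZZ_d$ with $\theta(u)=\theta(v)+1$ for $u\in\NN(v)$, whose fibers $R_i=\theta^{-1}(i)$ we call {\em levels}, and there is an integer $m_*$ such that:
\begin{itemize}
\item[(P)] If $m\geq m_*$ and $\theta(v)=\theta(u)+m$, then some chain of length $m$ leads from $u$ to $v$.
\end{itemize}
For a divisor $e$ of $d$, a set $\sigma\subseteq V$ is {\em $e$-periodic} if the membership of a root $v$ in $\sigma$ depends only on $\theta(v)$ modulo $e$. Thus $\sigma\cap R$ is a union of levels that is invariant under rotation by $e$. The divisor $e$ is proper if $e<d$.

For a vector $x$ and a stochastic matrix $B$, put
\begin{align*}
\Delta(x)&=\max_i x_i-\min_i x_i,\\
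\lambda(B)&=1-\min_{i\neq j}\sum_l\min(b_{il},b_{jl}).
\end{align*}
Then $\Delta(Bx)\leq\lambda(B)\Delta(x)$ and $\lambda(BB')\leq\lambda(B)\lambda(B')$ \cite{Seneta}. The matrix $B$ is scrambling if $\lambda(B)<1$, that is, if the supports of any two rows intersect.

\subsection{Problem Formulation}

For $\sigma\subseteq V$, let $A_\sigma$ agree with $A$ in the rows indexed by $\sigma$ and with the identity in the remaining rows. We study the asynchronous DCA
\begin{equation}\label{eq:dca}
x(k+1)=A_{\sigma_k}x(k),\qquad k\geq1,
\end{equation}
where $\sigma_1,\sigma_2,\dots$ are random subsets of $V$. Let $\FF_k$ be the $\sigma$-field generated by $\sigma_1,\dots,\sigma_k$, with $\FF_0$ trivial. Conditional inequalities are meant almost surely. We write
$$\Pi(b,a)=A_{\sigma_b}\cdots A_{\sigma_{a+1}},\qquad \Pi(a,a)=I.$$

We say that (\ref{eq:dca}) reaches {\em uniform consensus} if there are $\kappa>0$ and $\beta\in(0,1)$ such that
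\begin{equation}\label{eq:uniform}
\EE[\lambda(\Pi(k+m,k))\mid\FF_k]\leq\kappa\beta^m,\qquad k,m\geq0.
\end{equation}
In that case $\sum_m\gamma^{-m}\lambda(\Pi(m,0))$ has finite mean for each $\gamma\in(\beta,1)$, so $\Delta(x(k))=o(\gamma^k)$ almost surely. The intervals $[\min_i x_i(k),\max_i x_i(k)]$ are nested. Hence all states converge almost surely, and exponentially fast, to a common limit. In particular, (\ref{eq:uniform}) implies consensus in the sense of \cite{Chen19}.

\section{Conditions for Random Asynchronous Consensus}\label{se:3}

The first result permits any dependence on the past.

\begin{theo}\label{th:1}
Let $\mathcal{G}(A)$ be rooted, let $\chi$ be a root block, and let $\alpha>0$ and $q\geq1$. Suppose that:
\begin{itemize}
\item[a)] For all $j\notin\chi$ and $k\geq0$,
$$\PP(j\in\sigma_{k+1}\cup\dots\cup\sigma_{k+q}\mid\FF_k)\geq\alpha.$$
\item[b)] For all $j\in\chi$ and $k\geq0$,
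$$\PP(j\in\sigma_{k+1}\mid\FF_k)\geq\alpha.$$
\item[c)] There are a root $r$, a cycle $C$ in $\chi$ and a set $K$ of nodes of $C$ such that $|K|/|C|<2/d_\chi$ and, for all $j\in C\setminus K$ and $k\geq0$,
$$\PP(j\in\sigma_{k+1},\ r\notin\sigma_{k+1}\mid\FF_k)\geq\alpha.$$
\end{itemize}
Then (\ref{eq:dca}) reaches uniform consensus. More precisely, for some $M\leq4N^4(1+\log_2N)+Nq$ and all $k,m\geq0$,
$$\EE[\lambda(\Pi(k+m,k))\mid\FF_k]\leq\big(1-(\alpha\delta)^M\big)^{\lfloor m/M\rfloor}.$$
\end{theo}

Conditions a) and b) concern single agents. Only c) restricts the correlation between clocks: it limits the fraction of one cycle that may be tied to the clock of $r$. If $d_\chi=1$, it always holds with $K=C$. If $d_\chi=2$, it asks for just one agent $j\in\chi$ that can update without one root $r$.

To compare with \cite[Theorem 1]{Chen19}, consider the following hypothesis, which combines conditions b) and c) of that theorem.
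\begin{itemize}
\item[(H1)] There are $\alpha>0$ and deterministic families $\II_k\subseteq2^V$ such that $\sigma_k\in\II_k$ almost surely and $\PP(\sigma_k=\sigma\mid\FF_{k-1})\geq\alpha$ for each $\sigma\in\II_k$.
\end{itemize}
That theorem further assumes that the members of any $q$ consecutive families cover $V$. It also assumes a strongly connected set $\chi$ of roots, carrying a directed cycle, such that for every $k$ and $j\in\chi$ some member of $\II_k$ contains $j$, and the members containing $j$ have no other node of $\chi$ in common. These assumptions give our a) and b) at once. They give c) for any cycle $C$ in $\chi$ and any $r\in C$, with $K=\{r\}$, because $|C|\geq d_\chi$. So {\em Theorem} \ref{th:1} contains the earlier theorem and dispenses with (H1).

The threshold in c) is optimal. For every rooted matrix with $d\geq2$, {\em Example} \ref{ex:sharp} gives a schedule with $\chi=R$ and $|K|/|C|=2/d$ that never reaches consensus. Also, b) cannot be weakened to the form a); see {\em Example} \ref{ex:sia}.

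Under (H1) we can give an exact condition. Put
$$\bar A_k=\frac1{|\II_k|}\sum_{\sigma\in\II_k}A_\sigma.$$
This matrix has the same zero pattern as $\EE[A_{\sigma_k}\mid\FF_{k-1}]$. We exclude steps that are certain to update one given root and certain to skip another:
\begin{itemize}
\item[(H2)] For each $k$, either every root belongs to some member of $\II_k$, or every root is absent from some member of $\II_k$.
\end{itemize}
The alternative in (H2) may change with $k$.

\begin{theo}\label{th:2}
Let $\mathcal{G}(A)$ be rooted and assume (H1) and (H2). Then (\ref{eq:dca}) reaches uniform consensus if and only if there is $q\geq1$ such that both of the following hold for every $k\geq0$:
\begin{itemize}
\item[a)] $\bar A_{k+q}\cdots\bar A_{k+1}$ is scrambling.
\item[b)] For each proper divisor $e$ of $d$, some member of $\II_{k+1}\cup\dots\cup\II_{k+q}$ is not $e$-periodic.
\end{itemize}
\end{theo}

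Condition a) says that the averaged system reaches consensus uniformly in the initial time. It depends only on which single agents may update and which may stay idle. The joint behavior of the clocks enters only through b), which forbids one kind of symmetry. Neither (H1) nor (H2) can be dropped; see {\em Examples} \ref{ex:sharp} and \ref{ex:split}.

Two special cases have particularly simple statements. The first shows that the classical condition for synchronous iteration survives an arbitrary correlation of the clocks.

\begin{coro}\label{co:1}
The matrix $A$ is SIA if and only if (\ref{eq:dca}) reaches uniform consensus for every schedule that satisfies $\PP(j\in\sigma_{k+1}\mid\FF_k)\geq\alpha$ for some $\alpha>0$ and all $j\in V$, $k\geq0$.
\end{coro}

The second covers all i.i.d.\ schedules.

\begin{coro}\label{co:2}
Assume (H1) with a constant family $\II_k=\II$ whose members cover $V$. The following are equivalent:
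\begin{itemize}
\item[a)] DCA (\ref{eq:dca}) reaches uniform consensus.
\item[b)] $\lambda(\Pi(k,0))\to0$ with positive probability.
\item[c)] $\mathcal{G}(A)$ is rooted, and there is no proper divisor $e$ of $d$ for which all members of $\II$ are $e$-periodic.
\end{itemize}
\end{coro}

The covering assumption loses no generality. If an agent never updates, we may replace its row of $A$ by the identity row and add it to every update set without changing (\ref{eq:dca}). When $d$ is prime, the only failing schedules on a rooted graph are those in which each step updates all of the roots or none of them.

\section{Technical Skeleton}\label{se:4}

This section states the lemmas behind the two theorems. Their proofs are in the appendix.

First, we reduce uniform consensus to the appearance of scrambling products. This step is standard; compare \cite{Chen19,Qin}.

\begin{lemm}\label{le:scr}
DCA (\ref{eq:dca}) reaches uniform consensus if and only if there are $M\geq1$ and $p>0$ such that
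$$\PP(\Pi(k+M,k)\mbox{ is scrambling}\mid\FF_k)\geq p,\qquad k\geq0.$$
In that case the left side of (\ref{eq:uniform}) is at most $(1-p\delta^M)^{\lfloor m/M\rfloor}$.
\end{lemm}

Second, for {\em Theorem} \ref{th:1}, we follow two disjoint sources of information forward in time. Fix deterministic sets $\sigma_1,\dots,\sigma_L$ and disjoint sets $X_+,X_-\subseteq V$. Put $\varepsilon_t(v)=\pm1$ if row $v$ of $\Pi(t,0)$ is supported in $X_\pm$, and $\varepsilon_t(v)=0$ otherwise. For a finite sequence $z$, let $\var(z)$ be its number of sign changes after the zeros are deleted. For an interval of steps $(a,b]$, put
$$F_v=\var(\varepsilon_a(v),\dots,\varepsilon_b(v)).$$

A closed walk of length $|w|=\ell\geq1$ is a sequence of roots $(w_n)_{n\in\ZZ}$ with $w_{n-1}\to w_n$ and $w_{n+\ell}=w_n$. We regard cycles as closed walks. Call $n$ {\em marked} at time $t$ if $\varepsilon_t(w_n)$ is nonzero and opposite to the last nonzero term before it. Let $c_t(w)$ be the number of marked indices in one period, and let $\rho_t(w)=c_t(w)/\ell$. The number $c_t(w)$ is even and at most $\ell$. We say that $w$ is {\em swept} during $(a,b]$ if $w_t\in\sigma_{a+t}$ for $1\leq t\leq b-a$. Any other agents may update at the same steps.

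\begin{lemm}\label{le:flips}
Let $T=b-a$ and let $w$ be a closed walk of length $\ell$.
\begin{itemize}
\item[a)] $F_v$ is at most the number of updates of $v$ in $(a,b]$, and $|F_u-F_v|\leq N-1$ for all roots $u,v$.
\item[b)] $c_t(w)$ is nonincreasing in $t$, and $F_{w_0}\leq c_a(w)\lceil T/\ell\rceil$.
\item[c)] If $w$ is swept during $(a,b]$, then $F_{w_0}\geq c_b(w)\lfloor T/\ell\rfloor-1$.
\end{itemize}
\end{lemm}

The monotonicity in b) is an instance of the classical variation diminishing property on a circle \cite{MSW,MPS}. The comparison of rates along different cycles below is modeled on the theory of marked graphs \cite{CHEP}, with sign changes in the role of the circulating marks. For $C$, $K$ and $r$ as in {\em Theorem} \ref{th:1}, call a sweep of $w=C$ {\em guarded} if $r\notin\sigma_{a+t}$ whenever $w_t\notin K$.

\begin{lemm}\label{le:density}
Let $w$ be a cycle in $R$ that is swept during $(a,b]$, where $b-a=4N^3$. Then $\rho_b(w)\leq\rho_a(w')$ for every cycle $w'$ in $R$. If $w=C$ and the sweep is guarded, then also $\rho_b(C)\leq|K|/|C|$.
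\end{lemm}

Third, we combine sweeps of several cycles. If sign changes survive, they must have the same density on all these cycles. Parity then forces this density to be at least $2/d_\chi$, which a guarded sweep excludes. A {\em request} at step $t$ is either a condition $j\in\sigma_t$ with $j\in\chi$, or a condition $j\in\sigma_t$, $r\notin\sigma_t$ with $j\in C\setminus K$.

\begin{lemm}\label{le:requests}
Let $|K|/|C|<2/d_\chi$. There is a fixed list of $L\leq4N^4(1+\log_2N)$ requests, one for each step, with the following property. Whenever $\sigma_1,\dots,\sigma_L$ meet these requests, any two rows of $\Pi(L,0)$ indexed by $\chi$ have intersecting supports.
\end{lemm}

Finally, for {\em Theorem} \ref{th:2}, we read products backward in time. Backward walks are also used in \cite{Chen19}, and merging two states at a time is a standard device for synchronizing automata \cite{Eppstein,CHJ}. Let $(\JJ_t)_{t\geq1}$ be nonempty families of subsets of $V$, and place tokens on nodes at time $0$. At step $t$, which leads from time $t-1$ to time $t$, we choose one set $\tau_t\in\JJ_t$. Each token on a node $v\in\tau_t$ must move to a node of $\NN(v)$ of our choice, and all other tokens rest. With the sets $\tau_1,\dots,\tau_m$, a token can go from $u$ to $v$ exactly when the $(u,v)$ entry of $A_{\tau_1}\cdots A_{\tau_m}$ is positive. Let $B_t$ be the average of $A_\tau$ over $\tau\in\JJ_t$.

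\begin{lemm}\label{le:tokens}
Let $\mathcal{G}(A)$ be rooted and let $(\JJ_t)$ satisfy (H2). Suppose that $B_{t+1}\cdots B_{t+q}$ is scrambling for all $t\geq0$. Suppose also that, for each proper divisor $e$ of $d$, infinitely many $\JJ_t$ contain a set that is not $e$-periodic. Then two tokens can be made to meet from any initial nodes.
\end{lemm}

A compactness argument bounds the meeting time uniformly, and {\em Lemma} \ref{le:scr} then gives {\em Theorem} \ref{th:2}.

\section{Numerical Examples}\label{se:5}

Both examples can be checked by hand.

\begin{exam}\label{ex:sia}
The following matrix is taken from \cite{Chen19}:
$$A=\begin{pmatrix}
0&0&0&0&1\\ 1&0&0&0&0\\ 0.5&0.5&0&0&0\\ 0&0&1&0&0\\ 0&0&0&1&0
\end{pmatrix}.$$
Its graph is strongly connected with cycles of lengths $4$ and $5$, so $A$ is SIA. As observed there, repeating the single updates $5,4,1,2,3$ does not give consensus: each repetition exchanges $x_3$ and $x_4$. Hence updating every agent once in every five steps is not enough.

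Now let an adversary who sees the whole past partition $V$ at each step, and update one block of the partition, chosen uniformly at random. {\em Corollary} \ref{co:1} gives uniform consensus with $\alpha=1/5$, whatever the adversary does. The theorem of \cite{Chen19} does not cover even the fixed partition $\{\{1,2\},\{3,4,5\}\}$, because agents $3$ and $4$ lie on both cycles and always update together.
\end{exam}

\begin{exam}
Let agent $i\in\ZZ_6$ copy agent $i+1$, so that $d=6$. Draw $\sigma_k$ independently and uniformly from one of the families
\begin{align*}
\II&=\{\{0,1,2\},\{3,4,5\}\},\\
\II'&=\{\{0,2,4\},\{1,3,5\}\}.
\end{align*}
In both cases each agent updates with probability $1/2$, and the averaged matrix is $(I+A)/2$. Neither family has the quasi-singleton property. By {\em Corollary} \ref{co:2}, $\II$ gives uniform consensus. Indeed, three uses of its first set followed by three uses of its second set make all states equal. Both members of $\II'$ are $2$-periodic, so no product of the corresponding matrices is scrambling.
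\end{exam}

\section{Conclusions}\label{se:6}

Correlation between clocks cannot prevent consensus for an SIA matrix, provided that every agent has a chance to update, bounded below, at every step. For periodic matrices we have found a sharp threshold for schedules that depend arbitrarily on the past, and an exact condition under (H1) and (H2). Two questions remain. For a given periodic matrix and a given schedule whose possible updates depend on the past, {\em Theorem} \ref{th:1} is only a sufficient condition. Also, the proof of {\em Theorem} \ref{th:2} uses compactness and gives no explicit rate.

\appendix

\subsection{Examples}

\begin{exam}\label{ex:sharp}
Let $A$ be any matrix with rooted graph and $d\geq2$. Let the agents outside $R$ update at every step, and let $x(1)$ be the indicator vector of $R_0$. We will update only whole levels, so the states of the roots are described by a vector $y\in\{0,1\}^{\ZZ_d}$. Updating $R_i$ replaces $y_i$ by $y_{i+1}$.

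At each step draw $i\in\ZZ_d$ uniformly and independently of the past. Among the roots update $R_i$ alone, unless this would make $y$ constant. In that case update $R_{i-1}\cup R_i$. In the exceptional case $y_i\neq y_{i+1}$, and these two values become the new $y_{i-1}$ and $y_i$. So $y$ never becomes constant, and $\Delta(x(k))=1$ for all $k$.

Conditions a) and b) of {\em Theorem} \ref{th:1} hold with $\chi=R$ and $\alpha=1/d$. A root $r\in R_h$ updates only when $i\in\{h,h+1\}$. Hence, for any cycle $C$ in $R$, the probability bound in c) holds with $K=C\cap(R_h\cup R_{h+1})$. Each level contains $|C|/d$ nodes of $C$, so $|K|/|C|=2/d$.

If $d\geq3$, at most one value of $i$ is exceptional. After every history, each root can then update and can stay idle, and some possible update set meets $R$ in a single level. So the conditional families satisfy (H2) and both conditions of {\em Theorem} \ref{th:2} along every history. That theorem therefore fails if the families may depend on the past.
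\end{exam}

\begin{exam}\label{ex:split}
Let agent $i\in\ZZ_5$ copy agent $i+1$. Repeat the following three steps: update $\{4\}$; update $\{1,3\}$; update $\emptyset$ or $\{0,2\}$ according to an independent fair coin. Each repetition either preserves or exchanges $x_0$ and $x_2$, so there is no consensus.

Hypothesis (H1) holds. Condition b) of {\em Theorem} \ref{th:2} holds because $\{4\}$ is not $1$-periodic. Reading one repetition backward takes any token into $\{0,2\}$, and a second repetition can take it to $0$. So the averaged product over two repetitions has a positive column, and condition a) holds with $q=8$. Only (H2) fails.
\end{exam}

\subsection{Technical Details}

\textbf{Proof of Lemma \ref{le:scr}: }
Every positive entry of $\Pi(k+M,k)$ is at least $\delta^M$. If this matrix is scrambling, its coefficient $\lambda$ is therefore at most $1-\delta^M$. The probability bound gives
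$$\EE[\lambda(\Pi(k+M,k))\mid\FF_k]\leq1-p\delta^M.$$
Submultiplicativity and successive conditioning give the stated estimate, and hence (\ref{eq:uniform}). Conversely, under (\ref{eq:uniform}) choose $M$ with $\kappa\beta^M\leq1/2$. Then $\lambda(\Pi(k+M,k))=1$ has conditional probability at most $1/2$. \hfill$\square$

\medskip
\textbf{Proof of Lemma \ref{le:flips}: }
Since $\Pi(t,0)=A_{\sigma_t}\Pi(t-1,0)$, the signs obey the following rule:
\begin{itemize}
\item[(S)] If $v\notin\sigma_t$, then $\varepsilon_t(v)=\varepsilon_{t-1}(v)$. If $v\in\sigma_t$ and $\varepsilon_t(v)\neq0$, then $\varepsilon_{t-1}(u)=\varepsilon_t(v)$ for all $u\in\NN(v)$.
\end{itemize}
We use only this rule, so we may shift time and take $a=0$, $b=T$.

a) The first claim follows from (S). Let $u\to v$ and $f=F_v$, and choose times $t_0<\dots<t_f$ at which $v$ has nonzero alternating signs. For $1\leq i\leq f$, let $t_i'$ be the last update of $v$ in $(t_{i-1},t_i]$. By (S), $\varepsilon_{t_i'-1}(u)=\varepsilon_{t_i}(v)$. The times $t_i'-1$ increase strictly, so $F_u\geq F_v-1$. Any two roots are joined in both directions by paths of length at most $N-1$, which proves the second claim.

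b) Write $z_t(n)=\varepsilon_t(w_n)$. Every $\ell$ consecutive indices contain exactly $c_t(w)$ marked ones. Hence, for all $n$,
\begin{equation}\label{eq:window}
\begin{split}
c_t(w)\lfloor T/\ell\rfloor-1&\leq\var(z_t(n),\dots,z_t(n+T))\\
&\leq c_t(w)\lceil T/\ell\rceil.
\end{split}
\end{equation}
Define $\phi_t(n)=n-1$ if $w_n\in\sigma_t$, and $\phi_t(n)=n$ otherwise. The map $\phi_t$ is nondecreasing and satisfies $\phi_t(n+\ell)=\phi_t(n)+\ell$. By (S),
\begin{equation}\label{eq:trace}
z_t(n)\neq0\ \Longrightarrow\ z_t(n)=z_{t-1}(\phi_t(n)).
\end{equation}

If $c=c_t(w)>0$, choose $n_0<\dots<n_c=n_0+\ell$ at which $z_t$ has nonzero alternating signs. By (\ref{eq:trace}), $z_{t-1}$ has the same signs at the indices $\phi_t(n_i)$. These indices therefore increase strictly, and the last exceeds the first by $\ell$. Thus $c_{t-1}(w)\geq c$.

Next put $l_t=\phi_1\circ\dots\circ\phi_t(0)$, with $l_0=0$. Since $\phi_{t+1}(0)\leq0$ and all the maps are nondecreasing, we have $0=l_0\geq l_1\geq\dots\geq l_T\geq-T$. By (\ref{eq:trace}), $z_t(0)$ is either $0$ or $z_0(l_t)$. Therefore
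$$F_{w_0}\leq\var(z_0(-T),\dots,z_0(0)),$$
and (\ref{eq:window}) gives the claim.

c) Put $\psi_t=\phi_{t+1}\circ\dots\circ\phi_T$, with $\psi_T$ the identity. The sweep gives $\phi_t(t)=t-1$ for $1\leq t\leq T$, so $\psi_0(T)=0$. For $0\leq n\leq T$, the sequence $t\mapsto\psi_t(n)$ has increments $0$ or $1$. It starts at $\psi_0(n)\leq0$ and ends at $n\geq0$. Hence
$$t(n)=\max\{t:\psi_t(n)\leq0\}$$
satisfies $\psi_{t(n)}(n)=0$. Since each $\psi_t$ is nondecreasing, $t(n)$ is nonincreasing in $n$. If $z_T(n)\neq0$, then (\ref{eq:trace}) gives $z_{t(n)}(0)=z_T(n)$. So every alternating subsequence of $z_T(0),\dots,z_T(T)$ occurs, in reverse order, in $z_0(0),\dots,z_T(0)$. The lower bound in (\ref{eq:window}) completes the proof. \hfill$\square$

\medskip
\textbf{Proof of Lemma \ref{le:density}: }
Let $T=4N^3$. Cycles have length at most $N$, so {\em Lemma} \ref{le:flips} gives
\begin{align*}
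\rho_b(w)T-N-1&\leq F_{w_0}\leq F_{w_0'}+N-1\\
&\leq\rho_a(w')T+2N-1.
\end{align*}
Thus $\rho_b(w)-\rho_a(w')\leq3N/T<1/N^2$. Both densities are fractions with denominators at most $N$, so their difference cannot be positive.

In a guarded sweep, $r$ updates at most $|K|\lceil T/|C|\rceil$ times. Hence $F_r\leq T|K|/|C|+N$. The same calculation, with $r$ in place of $w_0'$, gives $\rho_b(C)\leq|K|/|C|$. \hfill$\square$

\medskip
\textbf{Proof of Lemma \ref{le:requests}: }
Choose cycles $C_1,\dots,C_h$ in $\chi$ such that
$$\gcd(|C|,|C_1|,\dots,|C_h|)=d_\chi.$$
We can take $0\leq h\leq\log_2N$, because a cycle that lowers the current greatest common divisor at least halves it. Let $H$ be a closed walk in $\chi$ that visits all its nodes and has length at most $N^2$.

All sweeps below last $T=4N^3$ steps. A {\em round} consists of sweeps of $C_1,\dots,C_h$ followed by a guarded sweep of $C$. Our list consists of $\lfloor N/2\rfloor$ rounds followed by a sweep of $H$. Its length is
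$$L=\big(\lfloor N/2\rfloor(h+1)+1\big)T\leq4N^4(1+\log_2N).$$
Suppose that the requests are met, but two rows $i,j\in\chi$ of $\Pi(L,0)$ have disjoint supports. Take these supports as $X_+$ and $X_-$, so that $\varepsilon_L(i)=1$ and $\varepsilon_L(j)=-1$.

We claim that each round lowers $c_t(C)$ if this number is positive. Otherwise $\rho_t(C)$ has a constant value $\rho>0$ throughout some round. Let $a$ be the time at which the guarded sweep of this round begins. Applying {\em Lemma} \ref{le:density} to the sweep of $C_l$, and using monotonicity, gives $\rho_a(C_l)\leq\rho$. Applying it to the sweep of $C$ gives $\rho\leq\rho_a(C_l)$. Hence $\rho|C_l|=c_a(C_l)$ is an even integer for every $l$, and so is $\rho|C|$. By B\'ezout's identity, $\rho d_\chi$ is an even integer, so $\rho\geq2/d_\chi$. But the guarded sweep gives $\rho\leq|K|/|C|<2/d_\chi$. This proves the claim.

Since $c_0(C)$ is even and at most $N$, we have $c_t(C)=0$ after the rounds. During the last sweep, {\em Lemma} \ref{le:flips}b) gives $F_v=0$ for a node $v$ of $C$. Parts a) and c) then give
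$$c_L(H)\lfloor T/|H|\rfloor-1\leq N-1.$$
As $\lfloor T/|H|\rfloor\geq4N$, we get $c_L(H)=0$. This is impossible, because $H$ visits both $i$ and $j$. \hfill$\square$

\medskip
\textbf{Proof of Theorem \ref{th:1}: }
Since the nodes of $\chi$ are roots, we can list $V\setminus\chi$ as $v_1,\dots,v_n$ so that each $v_i$ has a neighbor in $\chi\cup\{v_1,\dots,v_{i-1}\}$. Put $M=L+nq$ and fix $k\geq0$. Consider the event that steps $k+1,\dots,k+L$ meet the requests of {\em Lemma} \ref{le:requests}, and that each $v_i$ updates in the $i$th subsequent block of $q$ steps. By a)--c) and successive conditioning, its probability given $\FF_k$ is at least $\alpha^{L+n}\geq\alpha^M$.

Assume that this event occurs. Call $v$ {\em informed} at time $t\geq k+L$ if row $v$ of $\Pi(t,k+L)$ has a positive entry in a column indexed by $\chi$. Every node of $\chi$ has a neighbor in $\chi$, so these nodes are informed at all such times. By induction on $i$, the node $v_i$ is informed at all times from its update in the $i$th block onward. Thus all nodes are informed at time $k+M$.

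Any two rows of $\Pi(k+L,k)$ indexed by $\chi$ have intersecting supports. It follows that
$$\Pi(k+M,k)=\Pi(k+M,k+L)\,\Pi(k+L,k)$$
is scrambling. {\em Lemma} \ref{le:scr} with $p=\alpha^M$ completes the proof. \hfill$\square$

\medskip
\textbf{Proof of Lemma \ref{le:tokens}: }
Fix the initial nodes and suppose that no play makes the two tokens meet. We say that a node {\em can move} at step $t$ if some member of $\JJ_t$ contains it, and {\em can rest} if some member omits it. Call a step {\em active} if every root can move, and {\em passive} otherwise. By (H2), every root can rest at a passive step.

{\em Step 1: Traps.}
A trap is a sequence of nonempty sets $(Y_t)_{t\geq t_0}$ such that a token in $Y_t$ at time $t$ is in $Y_{t+1}$ at time $t+1$ under every play. Let $t\geq t_0$, $y\in Y_t$ and $u\in V$. Rows $u$ and $y$ of $B_{t+1}\cdots B_{t+q}$ have a common positive column, and this column must be indexed by $Y_{t+q}$. So a token at $u$ can be driven into the trap. Doing this for one token and then for the other, we can drive both into any trap.

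In particular, both tokens can be driven into $R$. Also, every root can move at infinitely many steps. Otherwise that root alone would form a trap, and the tokens would meet there.

{\em Step 2: Shortest chains.}
Say that a chain is {\em attained} at time $t$ if some play has the first token on its first node and the second token on its last node at time $t$. By Step 1 and the strong connectivity of $R$, some chain is attained. Let $s\geq1$ be the least length of a chain attained at any time. Let $S_t$ be the set of chains of length $s$ attained at time $t$. For $P=(p_0,\dots,p_s)\in S_{t-1}$ and $\tau\in\JJ_t$, we have
\begin{equation}\label{eq:tied}
p_0\in\tau\ \Longrightarrow\ p_s\in\tau.
\end{equation}
Otherwise the first token could move to $p_1$ while the second rests, attaining a shorter chain.

A {\em shift} of $P$ is a chain of the form $(p_1,\dots,p_s,p)$. By (\ref{eq:tied}), each $P\in S_{t-1}$ has two properties:
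\begin{itemize}
\item[(i)] If $p_0$ can move at step $t$, all shifts of $P$ are in $S_t$.
\item[(ii)] If $p_s$ can rest at step $t$, then $P\in S_t$.
\end{itemize}
At least one of these applies at every step, so $S_t\neq\emptyset$ for all large $t$. Property (P) also gives:
\begin{itemize}
\item[(iii)] If $m\geq m_*+s$, then $m$ shifts can turn $P$ into any chain of length $s$ that starts on level $\theta(p_0)+m$.
\end{itemize}

{\em Step 3: It is impossible that $S_t$ contains all chains of length $s$ for all large $t$.}
Suppose that it does, and let $\tau\in\JJ_t$ with $t$ large. By iterating (\ref{eq:tied}), if $\tau$ contains the first node of a chain whose length is a multiple of $s$, then it contains the last node. Put $e=\gcd(s,d)$. If two roots $u,v$ have the same level modulo $e$, there are arbitrarily large $j$ with $\theta(v)=\theta(u)+js$. By (P), $u\in\tau$ implies $v\in\tau$. So $\tau$ is $e$-periodic.

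The hypothesis now forces $e=d$. Thus $d$ divides $s$, and all late sets meet $R$ in unions of levels. Take a play that attains a chain of length $s$ at a late time. The tokens are then on the same level, and from then on they move at the same steps. By (P), there are chains of equal length from their nodes to a common root. Since every root can move infinitely often, we can advance the first token to the end of its chain. The second token follows its own chain at the same steps, and they meet. This is a contradiction.

{\em Step 4: There are infinitely many active steps.}
Otherwise (ii) shows that $S_t$ is eventually nondecreasing, and hence eventually equal to a fixed nonempty set. By (i) and Step 1, this set is closed under shifts. By (iii), it contains all chains of length $s$, contrary to Step 3.

{\em Step 5: Phases.}
Let $\nu_t$ be the number of active steps among $1,\dots,t$, so that $\nu_t\to\infty$. The {\em phase} of a root $v$ at time $t$ is $\theta(v)-\nu_t\in\ZZ_d$. The phase of a chain is that of its first node. A token in $R$ keeps its phase if it moves at an active step or rests at a passive step. Its phase rises by one if it moves at a passive step, and falls by one if it rests at an active step.

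Let $\Theta\neq\emptyset$ be the set of phases of the chains that occur in some $S_t$. Apply (i) at active steps and (ii) at passive steps. By (iii), for all large $t$, the set $S_t$ consists of all chains of length $s$ with phase in $\Theta$. Step 3 gives $\Theta\neq\ZZ_d$.

Let $U$ be the set of $\varphi\in\ZZ_d$ such that, at infinitely many passive steps $t$, some root of phase $\varphi$ at time $t-1$ can move. Let $D$ be the set of $\varphi$ such that, at infinitely many active steps $t$, some root of phase $\varphi$ at time $t-1$ can rest. Every root is the first node of some chain of length $s$ and the last node of some such chain. Hence (i) and (ii) give
\begin{align*}
\varphi\in\Theta,\ \varphi\in U\ &\Longrightarrow\ \varphi+1\in\Theta,\\
\varphi\in\Theta,\ \varphi+s\in D\ &\Longrightarrow\ \varphi-1\in\Theta.
\end{align*}
Since $\emptyset\neq\Theta\neq\ZZ_d$, we conclude that $U\neq\ZZ_d$ and $D\neq\ZZ_d$.

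{\em Step 6: The tokens meet.}
Form a directed graph $\Gamma$ on $\ZZ$, with an arc from $y$ to $y+1$ when $y\bmod d\in U$, and an arc from $y$ to $y-1$ when $y\bmod d\in D$. By Step 5, only finitely many vertices can be reached from any given one. So $\Gamma$ has a finite strongly connected component with no outgoing arc. This component is an interval $Z=\{y^-,\dots,y^+\}$.

After some time, the phase of a token can rise only from $U$ and fall only from $D$. From then on, the roots whose phase lies in $Z$ modulo $d$ form a trap. Drive both tokens into it by a time $t_1$. For $i=1,2$, choose an integer $n_i(t_1)$ that is congruent to the level of token $i$ and satisfies $n_i(t_1)-\nu_{t_1}\in Z$. Increase $n_i(t)$ by one at each later move of token $i$. Then
$$y_i(t)=n_i(t)-\nu_t$$
changes only along arcs of $\Gamma$. Under every play it stays in $Z$, and so $n_i(t)\to\infty$.

We first plan the play for token $1$. By moving at active steps and resting at passive ones, it keeps $y_1$ fixed. By (P), it can in this way be on any prescribed root of its phase at any sufficiently late time. The definitions of $U$ and $D$ then allow it to use any arc of $\Gamma$ leaving $y_1$. Hence there is an infinite play in which $y_1$ equals each of $y^-$ and $y^+$ at infinitely many times. Fix the sets $\tau_t$ of this play, and let $g_n$ be the node of token $1$ when $n_1=n$. The nodes $g_n$ form an infinite chain with $\theta(g_n)=n\bmod d$.

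By (P), there is an infinite chain $(g_n')_{n\geq n_2(t_1)}$ that starts at the node of token $2$ and satisfies $g_n'=g_n$ for all large $n$. Let token $2$ follow this chain whenever the sets $\tau_t$ make it move. The difference $n_1-n_2=y_1-y_2$ changes by at most one per step. It is nonnegative when $y_1=y^+$ and nonpositive when $y_1=y^-$. It therefore vanishes at arbitrarily late times, and at a sufficiently late such time the tokens are on the same node. This contradiction proves the lemma. \hfill$\square$

\medskip
\textbf{Proof of Theorem \ref{th:2}: }
Call a product {\em admissible} if its factor at each step $k$ is $A_\sigma$ for some $\sigma\in\II_k$.

{\em Necessity}: By {\em Lemma} \ref{le:scr}, there is $q$ such that every interval $(k,k+q]$ has an admissible scrambling product. The matrix $\bar A_{k+q}\cdots\bar A_{k+1}$ is the average of all admissible products on this interval, so a) holds.

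Suppose that all sets available in the interval are $e$-periodic for a proper divisor $e$ of $d$. Place two tokens on roots whose levels differ by $e$. They move at the same steps, so their levels always differ by $e\neq0$ in $\ZZ_d$, and they never meet. Then no admissible product on the interval is scrambling. This contradiction proves b).

{\em Sufficiency}: We claim that there is $M_0$ such that, for every $k\geq M_0$, any two tokens can be made to meet within $M_0$ steps using the families $\II_k,\II_{k-1},\dots$ in this order. Otherwise, for every $m$, there are $k_m\geq m$ and a pair of initial nodes for which $m$ steps do not suffice. Pass to a diagonal subsequence along which this pair is constant and, for each fixed $t$, the family $\II_{k_m-t+1}$ is eventually equal to some $\JJ_t$.

Every finite initial segment of $(\JJ_t)$ is a reversed segment of $(\II_k)$. By (H2), a) and b), the sequence $(\JJ_t)$ satisfies the hypotheses of {\em Lemma} \ref{le:tokens}. So the pair can be made to meet in finitely many steps. The same play is available for all large $m$ in the subsequence, which is a contradiction. This proves the claim.

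Put $M=(N-1)M_0$ and fix $k\geq0$. Place a token on every node and use the families $\II_{k+M},\dots,\II_{k+1}$. Keep tokens together once they have met. Each block of $M_0$ steps can lower the number of occupied nodes, until only one is left. Hence some admissible product on $(k,k+M]$ has a positive column. By (H1), its sequence of update sets has probability at least $\alpha^M$ given $\FF_k$. {\em Lemma} \ref{le:scr} completes the proof. \hfill$\square$

\subsection{Corollaries of Theorems \ref{th:1} and \ref{th:2}}

\textbf{Proof of Corollary \ref{co:1}: }
If $A$ is SIA, apply {\em Theorem} \ref{th:1} with $\chi=R$, $q=1$, any root $r$, any cycle $C$ in $R$, and $K=C$. Conversely, the schedule $\sigma_k=V$ satisfies the assumption, and uniform consensus for it means that $A^k$ converges to a matrix with identical rows. \hfill$\square$

\medskip
\textbf{Proof of Corollary \ref{co:2}: }
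Statement a) implies b). Suppose that c) fails. If $\mathcal{G}(A)$ is not rooted, there are two disjoint nonempty sets of nodes, each containing the neighbors of all its nodes. Tokens started in these sets never meet. If all members of $\II$ are $e$-periodic for a proper divisor $e$ of $d$, tokens whose levels differ by $e$ never meet. In both cases $\lambda(\Pi(k,0))=1$ for all $k$ almost surely, so b) fails.

Now assume c). Since $\II$ covers $V$, hypothesis (H2) holds. Moreover, the graph of $\bar A=\bar A_k$ is $\mathcal{G}(A)$ with a self-loop added at each agent that some member of $\II$ omits. If $d=1$, then $\bar A$ is SIA. If $d>1$, some member of $\II$ is not $1$-periodic and hence omits a root. That root has a self-loop in $\mathcal{G}(\bar A)$, so $\bar A$ is again SIA. Thus some power of $\bar A$ is scrambling, and {\em Theorem} \ref{th:2} gives a). \hfill$\square$

\end{document}
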